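# Error bounds and approximate strong subdifferential calculus for convex set-valued mappings

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the exact sum and composition rules for the approximate strong subdifferential of cone-convex set-valued mappings. The range is an order complete lattice whose cone is closed, normal and has nonempty interior. We replace the connectedness assumption of Echchaabaoui and Laghdir by a linear error bound which, for sums, is also strictly weaker than general position and than the Attouch–Brezis condition. If the underlying spaces are metrizable and the range has no atoms, this error bound is necessary and sufficient, at each point and for each $\varepsilon$ separately. As an application, consider convex constraints in normed spaces with a bounded feasible set, and an infinite-dimensional range. The approximate Lagrange multiplier rule then holds for all convex Lipschitz objectives if and only if the constraints admit a linear error bound.

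**Keywords.** Convex set-valued mappings, Approximate strong subdifferential, Error bounds, Qualification conditions, Lagrange multipliers.

## 1 Introduction

Calculus rules for approximate subdifferentials convert approximate minimality into dual conditions. For single-valued convex operators with values in an order complete space, such rules were obtained by Kutateladze [2] and Théra [3], and developed under the assumption of general position by Kusraev and Kutateladze [4]. Related extension theorems for convex multifunctions can be found in [5].

Recently, Echchaabaoui and Laghdir [1] considered set-valued mappings into an order complete lattice $Y$ whose closed cone $K$ is normal and has nonempty interior. For $K$-convex mappings $G_1,G_2$, one of which is connected at a point of the common domain, they proved that

$$\partial^s_\varepsilon(G_1+G_2)(\bar x,\bar u+\bar v)=\bigcup_{\substack{\varepsilon_1,\varepsilon_2\in K\\ \varepsilon_1+\varepsilon_2=\varepsilon}}\partial^s_{\varepsilon_1}G_1(\bar x,\bar u)+\partial^s_{\varepsilon_2}G_2(\bar x,\bar v).\tag{1.1}$$

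Under a similar assumption they obtained

$$\partial^s_\varepsilon(F+G\circ H)(\bar x,\bar u+\bar v)=\bigcup_{\substack{\varepsilon_1,\varepsilon_2\in K\\ \varepsilon_1+\varepsilon_2=\varepsilon}}\ \bigcup_{A\in\partial^s_{\varepsilon_2}G(\bar z,\bar v)}\partial^s_{\varepsilon_1}(F+A\circ H)(\bar x,\bar u+A\bar z).\tag{1.2}$$

Continuity, connectedness and general position are conditions of interiority type, and none of them is necessary. For lower semicontinuous scalar functions, weaker dual closedness conditions are available, and they characterize the $\varepsilon$-subdifferential rules [6, 7]. Example 3.3 below shows that they do not suffice for an infinite-dimensional $Y$, even when every positive scalarization satisfies them.

Our objective is to determine the qualification condition that (1.1) and (1.2) require, for the ranges considered in [1]. For the sum, our condition asks that for every continuous seminorm $p$ there be a continuous seminorm $q$ with

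$$D_{\varepsilon,p}(x_1-\bar x)\le y_1+y_2-\bar u-\bar v+\varepsilon+q(x_2-x_1)e,\qquad\forall (x_i,y_i)\in\operatorname{gr}G_i.\tag{1.3}$$

Here $e\in\operatorname{int}K$, and $D_{\varepsilon,p}$ is the $p$-Lipschitz regularization of the $\varepsilon$-directional derivative of $G_1+G_2$ at $(\bar x,\bar u+\bar v)$. We prove the following.

- The condition implies (1.1). It follows from connectedness, from general position and from the Attouch–Brezis condition [8], and it holds in cases where all three fail.
- If $X$ is metrizable and $Y$ is atomless, for instance $Y=L^\infty[0,1]$, the condition is **equivalent** to (1.1).
- If $X$ is metrizable, $Y$ has atoms and the left side of (1.1) is nonempty, then (1.1) is equivalent to the condition up to finitely many atoms, together with the scalar formula at each atom.

The same characterizations hold for (1.2). The results of [3, 4] do not require $\operatorname{int}K\ne\emptyset$, and our comparison with them is made for the ranges of [1]. Among ordered Banach spaces, these are the only ranges for which error bounds always yield the sum rule (Proposition 3.3).

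The closest scalar results are the dualities between linear regularity and Jameson's property (G) [9, 10], and between the strong Abadie and strong basic constraint qualifications [11]. Our condition is an operator and $\varepsilon$-version of the strong Abadie condition. In the scalar theory, such quantitative properties are strictly stronger than the corresponding calculus rules [12]. The main new fact here is that this gap disappears for atomless ranges.

Section 2 fixes the setting. Section 3 treats addition and composition. Section 4 deals with Lagrange multipliers.

## 2 Preliminaries

Throughout, $X$, $W$, $Z$ and $Y\neq\{0\}$ are real Hausdorff locally convex spaces. The space $Y$ is ordered by a closed convex pointed cone $K$, and we write $\le$ for $\le_K$. All cones contain the origin. Except in Proposition 3.3, we keep the assumptions on the range made in [1]:

$$(H_0)\qquad K\text{ is normal},\quad\operatorname{int}K\ne\emptyset,\quad (Y,K)\text{ is an order complete lattice}.$$

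Fix $e\in\operatorname{int}K$. The interval $[-e,e]$ is a neighbourhood of $0$, and it is bounded by normality. Hence the topology of $Y$ is given by the norm $\|y\|=\inf\{t>0:|y|\le te\}$, which is complete because $Y$ is order complete. By the Kakutani representation theorem [13, Chapter II, §7], we may identify
$$Y=C(\Omega),\qquad e=1,$$
where $\Omega$ is an extremally disconnected compact Hausdorff space. We use two standard properties of $\Omega$.

$(\Omega_1)$ The clopen sets form a base, and $C(\Omega')$ satisfies $(H_0)$ for each nonempty clopen set $\Omega'$.

$(\Omega_2)$ Let $(V_n)_{n\ge1}$ be pairwise disjoint clopen sets and $V_0:=\Omega\setminus\operatorname{cl}\bigcup_{n\ge1}V_n$. For each bounded sequence $(y_n)_{n\ge0}$ in $Y$, exactly one $y\in Y$ coincides with $y_n$ on $V_n$ for all $n\ge0$.

The second property holds because bounded continuous functions on a dense open subset of $\Omega$ extend continuously to $\Omega$ [14, 1H].

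The isolated points of $\Omega$ are called *atoms*, and $Y$ is *atomless* if there are none. Note that $\dim Y=\infty$ if and only if $\Omega$ is infinite.

Let $\mathcal P(X)$ be the set of continuous seminorms on $X$. For a linear map $T:X\to Y$, we write $|T|\le p$ if $|Tx|\le p(x)e$ for all $x$. Thus $T$ belongs to the space $L(X,Y)$ of continuous linear operators if and only if $|T|\le p$ for some $p\in\mathcal P(X)$.

For $G:X\rightrightarrows Y$, we denote the domain and graph by $\operatorname{dom}G$ and $\operatorname{gr}G$, and put $\operatorname{epi}G:=\operatorname{gr}G+(\{0\}\times K)$. The indicator mapping $R^v_C$ equals $\{0\}$ on $C$ and $\emptyset$ elsewhere.

**Definition 2.1.** A mapping $G:X\rightrightarrows Y$ is called

1) *$K$-convex* if $\operatorname{epi}G$ is convex;
2) *connected at $x_0$* if, on a neighbourhood of $x_0$, it has a selection which is continuous at $x_0$;
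3) *$K$-Lipschitz with constant $\ell$*, for normed $X$, if for all $x,x'\in\operatorname{dom}G$ and $y\in G(x)$ there is $y'\in G(x')$ with $y'\le y+\ell\|x-x'\|e$.

**Definition 2.2.** [1] For $(\bar x,\bar y)\in\operatorname{gr}G$ and $\varepsilon\in K$, set
$$\partial^s_\varepsilon G(\bar x,\bar y):=\{T\in L(X,Y):\ T(x-\bar x)\le y-\bar y+\varepsilon,\ \forall(x,y)\in\operatorname{gr}G\}.$$

We write $\partial^s_{\varepsilon,p}G(\bar x,\bar y)$ for the set of its elements with $|T|\le p$.

**Definition 2.3.** For $p\in\mathcal P(X)$ and $h\in X$, set
$$D_{\varepsilon,p}G(\bar x,\bar y)(h):=\inf\{s(v-\bar y+\varepsilon)+p(h-s(u-\bar x))e:\ s\ge0,\ (u,v)\in\operatorname{gr}G\}.$$
If $X$ is normed and $r>0$, the Pasch–Hausdorff envelope of $G$ is
$$\Lambda_rG(x):=\inf\{v+r\|x-u\|e:\ (u,v)\in\operatorname{gr}G\}.$$

The infima are taken in the lattice $Y$, and do not change if $\operatorname{gr}G$ is replaced by $\operatorname{epi}G$. A set which is not minorized has infimum $-\infty$. An inequality with $-\infty$ on the left is regarded as true.

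**Example 2.1.** Let $X$ be normed and $C\subseteq X$ be nonempty and convex. Then $\Lambda_1R^v_C=d(\cdot,C)e$. If $C$ is a cone, then also $D_{0,\|\cdot\|}R^v_C(0,0)=d(\cdot,C)e$.

**Theorem 2.1** (Hahn–Banach–Kantorovich, see [4])**.** *If $\sigma:X\to Y$ is sublinear and $h\in X$, there is a linear map $T\le\sigma$ with $Th=\sigma(h)$.*

## 3 Strong subdifferential calculus rules

We derive both rules from one theorem on perturbed mappings.

### 3.1 Addition

The result to be improved is the following.

**Theorem 3.1.** [1, Theorem 3.3] *Let $G_1,G_2:X\rightrightarrows Y$ be $K$-convex, with $G_1$ connected at a point of $\operatorname{dom}G_1\cap\operatorname{dom}G_2$. Then (1.1) holds for all $(\bar x,\bar u)\in\operatorname{gr}G_1$, $(\bar x,\bar v)\in\operatorname{gr}G_2$ and $\varepsilon\in K$.*

We start with a form of the classical Mazur–Orlicz theorem.

**Lemma 3.1.** *Let $E\subseteq X\times Y$ be nonempty and convex, and let $p\in\mathcal P(X)$. Put*
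$$M:=\{T\in L(X,Y):|T|\le p,\ Ta\le b\ \ \forall(a,b)\in E\},$$
$$\Sigma(h):=\{sb+p(h-sa)e:s\ge0,\ (a,b)\in E\}.$$
*The following are equivalent:*

*(i) $M\ne\emptyset$;*

*(ii) $b+p(a)e\ge0$ for all $(a,b)\in E$;*

*(iii) $\Sigma(h)$ is minorized for some $h$.*

*In this case $\inf\Sigma(h)=\max_{T\in M}Th$ for every $h\in X$.*

*Proof.* If $T\in M$, then $Th=sTa+T(h-sa)$ is a lower bound of $\Sigma(h)$. Taking $h=0$ and $s=1$ gives (ii). If (ii) holds, then $0$ is a lower bound of $\Sigma(0)$.

Assume (iii). Since $|p(h-sa)-p(h'-sa)|\le p(h-h')$, the infimum $\sigma(h):=\inf\Sigma(h)$ belongs to $Y$ for every $h$. As $\mathbb R_+E$ is a convex cone, $\sigma$ is subadditive and $\sigma(th)=t\sigma(h)$ for $t>0$. Hence $\sigma$ is sublinear. Moreover $\sigma\le p(\cdot)e$, and $\sigma(a)\le b$ for $(a,b)\in E$. Every linear minorant of $\sigma$ therefore lies in $M$, and Theorem 2.1 concludes the proof. □

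Let $G$ be $K$-convex and take $E=\operatorname{epi}G-(\bar x,\bar y-\varepsilon)$. Lemma 3.1 gives

$$D_{\varepsilon,p}G(\bar x,\bar y)(h)=\max\{Th:T\in\partial^s_{\varepsilon,p}G(\bar x,\bar y)\},\qquad\max\emptyset:=-\infty.\tag{3.1}$$

Now let $\Phi:X\times W\rightrightarrows Y$ be $K$-convex, put $\Phi_0:=\Phi(\cdot,0)$, and fix $(\bar x,\bar y)\in\operatorname{gr}\Phi_0$. We call $A\in L(W,Y)$ an *$\varepsilon$-multiplier* of $T\in L(X,Y)$ if
$$T(x-\bar x)+Aw\le y-\bar y+\varepsilon,\qquad\forall(x,w,y)\in\operatorname{gr}\Phi.$$
Taking $w=0$ shows that such a $T$ belongs to $\partial^s_\varepsilon\Phi_0(\bar x,\bar y)$. We compare two properties.

$(M_\varepsilon)$ Every $T\in\partial^s_\varepsilon\Phi_0(\bar x,\bar y)$ has an $\varepsilon$-multiplier.

$(EB_\varepsilon)$ For every $p\in\mathcal P(X)$ there is $q\in\mathcal P(W)$ such that
$$D_{\varepsilon,p}\Phi_0(\bar x,\bar y)(x-\bar x)\le y-\bar y+\varepsilon+q(w)e,\qquad\forall(x,w,y)\in\operatorname{gr}\Phi.\tag{3.2}$$

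We say that $(EB_\varepsilon)$ holds *up to finitely many atoms* if (3.2) is only required on $\Omega\setminus N$, where $N$ is a finite set of atoms. The set $N$ may depend on $p$, but not on $(x,w,y)$.

The next lemma is the operator form of Gale's stability criterion [15].

**Lemma 3.2.** *Let $T\in L(X,Y)$ and $q\in\mathcal P(W)$. Then $T$ has an $\varepsilon$-multiplier $A$ with $|A|\le q$ if and only if*
$$T(x-\bar x)\le y-\bar y+\varepsilon+q(w)e,\qquad\forall(x,w,y)\in\operatorname{gr}\Phi.\tag{3.3}$$

*Proof.* Apply the equivalence of (i) and (ii) in Lemma 3.1 to the convex set
$$\{(w,\ y-\bar y+\varepsilon-T(x-\bar x)):(x,w,y)\in\operatorname{epi}\Phi\}\subseteq W\times Y.\qquad\square$$

The following lemma is the main step: the existence of multipliers forces a uniform estimate. Its proof combines a gliding hump argument with the mixing of operators along disjoint bands, a standard device in [4].

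**Lemma 3.3.** *Let $W$ be metrizable, let $\alpha\le\beta$ in $K$, and assume $(M_\varepsilon)$ for every $\varepsilon\in[\alpha,\beta]$. Given $p\in\mathcal P(X)$, put*
$$\mathcal A:=\{(T,\varepsilon):\varepsilon\in[\alpha,\beta],\ T\in\partial^s_{\varepsilon,p}\Phi_0(\bar x,\bar y)\}.$$
*Then there are $q\in\mathcal P(W)$ and a finite set $N$ of atoms such that (3.3) holds on $\Omega\setminus N$ for all $(T,\varepsilon)\in\mathcal A$.*

*Proof.* Choose $q_1\le q_2\le\cdots$ in $\mathcal P(W)$ such that every continuous seminorm is majorized by some $q_n$. Let $U_n$ be the set of $\omega\in\Omega$ for which
$$[T(x-\bar x)-y+\bar y-\varepsilon](\omega)>q_n(w)\tag{3.4}$$
for some $(T,\varepsilon)\in\mathcal A$ and some $(x,w,y)\in\operatorname{gr}\Phi$. The sets $U_n$ are open and decreasing. If some $U_n$ is finite, it consists of isolated points, and we take $N=U_n$ and $q=q_n$. Suppose, for a contradiction, that all the $U_n$ are infinite.

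We first construct pairwise disjoint nonempty clopen sets $V_n\subseteq U_n$. Call a clopen set *large* if its intersection with every $U_k$ is infinite. Since the $U_k$ decrease, if a large set is the union of two clopen sets, then one of them is large.

Put $O_0=\Omega$. Given a large set $O_{n-1}$, use $(\Omega_1)$ to choose disjoint nonempty clopen sets $V,V'\subseteq O_{n-1}\cap U_n$. Since $O_{n-1}=(O_{n-1}\setminus V)\cup(O_{n-1}\setminus V')$, we can select $V_n\in\{V,V'\}$ so that $O_n:=O_{n-1}\setminus V_n$ is large. This completes the construction.

For each $n\ge1$ pick $\omega_n\in V_n$, together with $(T_n,\varepsilon_n)\in\mathcal A$ and $(x_n,w_n,y_n)\in\operatorname{gr}\Phi$ satisfying (3.4) at $\omega_n$. Put $(T_0,\varepsilon_0):=(T_1,\varepsilon_1)$. The sequence $(\varepsilon_n)$ is bounded, and $\|T_nx\|\le p(x)$ for each $x$. By $(\Omega_2)$, there are $\varepsilon\in Y$ and $T:X\to Y$ with
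$$\varepsilon=\varepsilon_n\quad\text{and}\quad Tx=T_nx\quad\text{on }V_n,\qquad\forall n\ge0,\ \forall x\in X.$$

Equalities and inequalities between continuous functions can be checked on the dense set $\bigcup_{n\ge0}V_n$. Hence $T$ is linear, $|T|\le p$, $\varepsilon\in[\alpha,\beta]$ and $T\in\partial^s_\varepsilon\Phi_0(\bar x,\bar y)$.

By $(M_\varepsilon)$, the operator $T$ has an $\varepsilon$-multiplier $A$, and $|A|\le q_n$ for some $n\ge1$. So (3.3) holds with $q=q_n$. Applying it to $(x_n,w_n,y_n)$ and evaluating at $\omega_n$ contradicts (3.4). □

For $\omega\in\Omega$, let $\Phi^\omega(x,w):=\{y(\omega):y\in\Phi(x,w)\}\subseteq\mathbb R$. We use the same notation for other mappings.

**Theorem 3.2.** *Let $\Phi$ and $(\bar x,\bar y)$ be as above, and let $\varepsilon\in K$.*

*(i) For given $p$ and $q$, inequality (3.2) holds if and only if every $T\in\partial^s_{\varepsilon,p}\Phi_0(\bar x,\bar y)$ has an $\varepsilon$-multiplier $A$ with $|A|\le q$. In particular, $(EB_\varepsilon)$ implies $(M_\varepsilon)$.*

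*(ii) If $W$ is metrizable, $(M_\varepsilon)$ implies $(EB_\varepsilon)$ up to finitely many atoms. If in addition $Y$ is atomless, $(M_\varepsilon)$ and $(EB_\varepsilon)$ are equivalent.*

*(iii) Let $W$ be metrizable and $\partial^s_\varepsilon\Phi_0(\bar x,\bar y)\ne\emptyset$. Then $(M_\varepsilon)$ holds if and only if $(EB_\varepsilon)$ holds up to finitely many atoms and, for every atom $\omega$, the mapping $\Phi^\omega$ satisfies $(M_{\varepsilon(\omega)})$ at $(\bar x,\bar y(\omega))$.*

*Proof.* (i) By (3.1), inequality (3.2) says that (3.3) holds for all $T\in\partial^s_{\varepsilon,p}\Phi_0(\bar x,\bar y)$. Apply Lemma 3.2. The last assertion follows because each $T\in L(X,Y)$ satisfies $|T|\le p$ for some $p$.

(ii) Apply Lemma 3.3 with $\alpha=\beta=\varepsilon$, and use the attainment of the maximum in (3.1).

(iii) Assume $(M_\varepsilon)$. In view of (ii), only the scalar assertion needs proof. Let $\omega$ be an atom, $x^*\in\partial^s_{\varepsilon(\omega)}\Phi_0^\omega(\bar x,\bar y(\omega))$ and $T_0\in\partial^s_\varepsilon\Phi_0(\bar x,\bar y)$. Define $Tx$ to be $x^*(x)$ at $\omega$ and $T_0x$ elsewhere. Then $T\in\partial^s_\varepsilon\Phi_0(\bar x,\bar y)$. If $A$ is an $\varepsilon$-multiplier of $T$, then $w\mapsto(Aw)(\omega)$ is an $\varepsilon(\omega)$-multiplier of $x^*$.

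Conversely, let $T\in\partial^s_{\varepsilon,p}\Phi_0(\bar x,\bar y)$, and let $q$ and $N$ correspond to $p$. By (3.1), inequality (3.3) holds on the clopen set $\Omega':=\Omega\setminus N$. If $\Omega'\neq\emptyset$, Lemma 3.2 in $C(\Omega')$ gives a multiplier for the data restricted to $\Omega'$. At each of the finitely many points of $N$, the scalar hypothesis gives a multiplier. Together these define an $\varepsilon$-multiplier $A\in L(W,Y)$ of $T$. □

When $X$ and $W$ are normed, there is a simpler condition, which involves neither $\varepsilon$ nor the base point.

$(EB)$ For every $r>0$ there is $c\ge0$ such that $\Lambda_r\Phi_0(x)\le y+c\|w\|e$ for all $(x,w,y)\in\operatorname{gr}\Phi$.

**Proposition 3.1.** *Let $X$ and $W$ be normed.*

*(i) Condition $(EB)$ implies $(EB_\varepsilon)$ at every point of $\operatorname{gr}\Phi_0$, for every $\varepsilon\in K$.*

*(ii) Suppose that $\operatorname{dom}\Phi_0$ is bounded and that, at one point $(\bar x,\bar y)$, property $(M_\varepsilon)$ holds for all $\varepsilon\in K$. Then $(EB)$ holds up to finitely many atoms, which may depend on $r$.*

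*Proof.* (i) Choose $r$ with $p\le r\|\cdot\|$. Taking $s=1$ in Definition 2.3 gives
$$D_{\varepsilon,p}\Phi_0(\bar x,\bar y)(x-\bar x)\le\Lambda_r\Phi_0(x)-\bar y+\varepsilon.$$

(ii) Fix $r$ and write $\Lambda:=\Lambda_r\Phi_0$. This mapping is either identically $-\infty$, in which case there is nothing to prove, or finite everywhere. Let $\rho:=\sup\{\|u-\bar x\|:u\in\operatorname{dom}\Phi_0\}$. Then $\mu:=\Lambda(\bar x)-r\rho e$ is a lower bound of all the values of $\Phi_0$. Consequently
$$\Lambda(x)\ge\mu+r(\|x-\bar x\|-\rho)e,\qquad\forall x\in X.\tag{3.5}$$
Let $q$ and $N$ be given by Lemma 3.3 for $p=r\|\cdot\|$, $\alpha=0$ and $\beta=\bar y-\mu+r\rho e$.

Fix $x\in X$. The set $E=\operatorname{epi}\Phi_0-(x,\Lambda(x))$ satisfies Lemma 3.1(ii). Hence there is $T$ with $|T|\le p$ and $T(u-x)\le v-\Lambda(x)$ for all $(u,v)\in\operatorname{gr}\Phi_0$. Put
$$\varepsilon:=\bar y-\Lambda(x)+T(x-\bar x).$$
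Then $T(u-\bar x)\le v-\bar y+\varepsilon$ on $\operatorname{gr}\Phi_0$. Taking $(u,v)=(\bar x,\bar y)$ gives $\varepsilon\ge0$, and (3.5) gives $\varepsilon\le\beta$. Thus $(T,\varepsilon)\in\mathcal A$. At this $x$, inequality (3.3) reads $\Lambda(x)\le y+q(w)e$ on $\Omega\setminus N$, for all $y\in\Phi(x,w)$. It remains to choose $c$ with $q\le c\|\cdot\|$. □

Interiority conditions imply $(EB_\varepsilon)$ by the convex combination argument of Robinson [16].

**Proposition 3.2.** *Let $W_0$ be the linear span of the projection of $\operatorname{dom}\Phi$ onto $W$. Suppose that for each $p\in\mathcal P(X)$ there is $m>0$ such that*
$$U:=\{w:\ (x,w,me)\in\operatorname{epi}\Phi\text{ for some }x\text{ with }p(x)\le m\}$$
*is a neighbourhood of $0$ in $W_0$. Then $(EB_\varepsilon)$ holds at every point of $\operatorname{gr}\Phi_0$, for every $\varepsilon\in K$.*

*Proof.* Choose $q_0\in\mathcal P(W)$ with $\{w\in W_0:q_0(w)\le1\}\subseteq U$. Let $(x,w,y)\in\operatorname{gr}\Phi$ and $\lambda>q_0(w)$. There is $x'$ with $p(x')\le m$ and $(x',-w/\lambda,me)\in\operatorname{epi}\Phi$. With $s=1+\lambda$, convexity gives
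$$(u,v):=s^{-1}(x+\lambda x',\ y+\lambda me)\in\operatorname{epi}\Phi_0.$$
Inserting $s,u,v$ in Definition 2.3, we get
$$D_{\varepsilon,p}\Phi_0(\bar x,\bar y)(x-\bar x)\le y-\bar y+\varepsilon+\lambda\big(me-\bar y+\varepsilon+p(x'-\bar x)e\big).$$
Letting $\lambda\downarrow q_0(w)$ yields (3.2) with $q=(2m+p(\bar x)+\|\varepsilon-\bar y\|)q_0$. □

**Lemma 3.4.** *Let $B_1,B_2\subseteq Y$ both contain $0$. Then $\varepsilon$ majorizes $B_1+B_2$ if and only if $\varepsilon=\varepsilon_1+\varepsilon_2$, where $\varepsilon_i\in K$ majorizes $B_i$.*

*Proof.* If $\varepsilon$ majorizes $B_1+B_2$, it majorizes $B_1$. Put $\varepsilon_1:=\sup B_1\ge0$. For $b\in B_2$ we have $\varepsilon_1\le\varepsilon-b$. Hence $\varepsilon_2:=\varepsilon-\varepsilon_1$ majorizes $B_2$, and in particular $\varepsilon_2\ge0$. The converse is clear. □

We can now state the main result.

**Theorem 3.3.** *Let $G_1,G_2:X\rightrightarrows Y$ be $K$-convex, $\bar u\in G_1(\bar x)$, $\bar v\in G_2(\bar x)$, $\bar y:=\bar u+\bar v$ and $\varepsilon\in K$. Consider the following condition.*

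$(S_\varepsilon)$ *For every $p\in\mathcal P(X)$ there is $q\in\mathcal P(X)$ such that, for all $(x_i,y_i)\in\operatorname{gr}G_i$,*
$$D_{\varepsilon,p}(G_1+G_2)(\bar x,\bar y)(x_1-\bar x)\le y_1+y_2-\bar y+\varepsilon+q(x_2-x_1)e.\tag{3.6}$$

*(i) Condition $(S_\varepsilon)$ implies (1.1). More precisely, (3.6) holds if and only if every $T\in\partial^s_{\varepsilon,p}(G_1+G_2)(\bar x,\bar y)$ has a decomposition $T_1+T_2$ as in (1.1) with $|T_2|\le q$.*

*(ii) If $X$ is metrizable, (1.1) implies $(S_\varepsilon)$ up to finitely many atoms. If in addition $Y$ is atomless, (1.1) holds if and only if $(S_\varepsilon)$ holds.*

*(iii) Let $X$ be metrizable and the left side of (1.1) be nonempty. Then (1.1) holds if and only if $(S_\varepsilon)$ holds up to finitely many atoms and, for each atom $\omega$, the scalar formula (1.1) holds for $G_1^\omega,G_2^\omega$ with the data $\bar x,\bar u(\omega),\bar v(\omega),\varepsilon(\omega)$.*

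*(iv) Let $X$ be normed, $Y$ be atomless and $\operatorname{dom}G_1\cap\operatorname{dom}G_2$ be bounded. Then (1.1) holds for all $\varepsilon\in K$ if and only if for each $r>0$ there is $c\ge0$ with*
$$\Lambda_r(G_1+G_2)(x_1)\le y_1+y_2+c\|x_1-x_2\|e,\qquad\forall(x_i,y_i)\in\operatorname{gr}G_i.\tag{3.7}$$

*Proof.* Take $W=X$ and
$$\Phi(x,w):=G_1(x)+G_2(x+w).$$
This mapping is $K$-convex and $\Phi_0=G_1+G_2$. Conditions $(EB_\varepsilon)$ and $(EB)$ become $(S_\varepsilon)$ and the condition in (iv), respectively.

An operator $A$ is an $\varepsilon$-multiplier of $T$ if and only if, for all $(x_i,y_i)\in\operatorname{gr}G_i$,
$$\big[(T-A)(x_1-\bar x)-(y_1-\bar u)\big]+\big[A(x_2-\bar x)-(y_2-\bar v)\big]\le\varepsilon.$$
The two brackets vary independently, and each takes the value $0$. By Lemma 3.4, the inequality means that
$$T-A\in\partial^s_{\varepsilon_1}G_1(\bar x,\bar u),\qquad A\in\partial^s_{\varepsilon_2}G_2(\bar x,\bar v)$$
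for some $\varepsilon_1,\varepsilon_2\in K$ with sum $\varepsilon$. So the right side of (1.1) is the set of operators having an $\varepsilon$-multiplier, and (1.1) is $(M_\varepsilon)$. The same applies to each $\Phi^\omega$. The assertions follow from Theorem 3.2 and Proposition 3.1. □

The next corollary shows that $(S_\varepsilon)$ covers the known conditions. Case (a) gives Theorem 3.1. Case (b) is general position [4], without its complementability requirement. Case (c) is the condition of [8].

**Corollary 3.1.** *In the setting of Theorem 3.3, each of the following assumptions implies $(S_\varepsilon)$, and hence (1.1), for all $\varepsilon\in K$.*

*(a) $G_1$ is connected at some $x_0\in\operatorname{dom}G_1\cap\operatorname{dom}G_2$.*

*(b) For the cones*
$$P_1:=\{(x,y_1,x,y_2,t):x\in X,\ y_i\in Y,\ t\ge0\},\qquad P_2:=\mathbb R_+(\operatorname{epi}G_1\times\operatorname{epi}G_2\times\{1\}),$$
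*the set $P_2-P_1$ is a linear subspace, in which $(P_2\cap V)-(P_1\cap V)$ is a neighbourhood of $0$ for every neighbourhood $V$ of $0$.*

*(c) $X$ is a Banach space, both epigraphs are closed, and $\mathbb R_+(\operatorname{dom}G_2-\operatorname{dom}G_1)$ is a closed linear subspace.*

*Proof.* We fix $p$ and check the hypothesis of Proposition 3.2 for the mapping $\Phi$ of the preceding proof.

(a) Let $g$ be a local selection of $G_1$ which is continuous at $x_0$, and let $v_0\in G_2(x_0)$. For $w$ near $0$, we have $(x_0-w,w,g(x_0-w)+v_0)\in\operatorname{gr}\Phi$, and both $p(x_0-w)$ and $\|g(x_0-w)+v_0\|$ stay bounded.

(b) The subspace $P_2-P_1$ contains $(0,0,w,0,0)$ for $w\in\operatorname{dom}G_2-\operatorname{dom}G_1$, hence for all $w\in W_0$. Every $w$ near $0$ in $W_0$ can therefore be written as $t(x_2-x_1)$, with $(x_i,y_i)\in\operatorname{epi}G_i$, $0\le t\le1$, $p(tx_1)\le1$ and $\|ty_i\|\le1$. The point
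$$\big(tx_1+(1-t)\bar x,\ w,\ t(y_1+y_2)+(1-t)\bar y\big)\in\operatorname{epi}\Phi$$
shows that $m=2+p(\bar x)+\|\bar y\|$ works.

(c) The Robinson–Ursescu theorem [17] states that a multifunction between Banach spaces with closed convex graph is open at each point of its graph whose second coordinate lies in the algebraic interior of its range. Apply it to the map $(x_1,y_1,x_2,y_2)\mapsto x_2-x_1$ from $\operatorname{epi}G_1\times\operatorname{epi}G_2$ into $W_0$. A bounded neighbourhood of $(\bar x,\bar u,\bar x,\bar v)$ in this set is mapped onto a neighbourhood of $0$ in $W_0$, as required. □

The following corollary needs no interiority. For infinite-dimensional ranges, with or without atoms, it includes a converse.

**Corollary 3.2.** *Let $X$ be normed and $C_1,C_2\subseteq X$ be convex, with $C:=C_1\cap C_2\ne\emptyset$. Consider the statements:*

*(i) there is $\kappa\ge0$ with $d(x_1,C)\le\kappa\|x_1-x_2\|$ for all $x_i\in C_i$;*

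*(ii) formula (1.1) holds at all points and for all $\varepsilon\in K$, for all $K$-convex, $K$-Lipschitz mappings $G_i$ with $\operatorname{dom}G_i=C_i$;*

*(iii) formula (1.1) holds at all points and for all $\varepsilon\in K$, for $G_i=R^v_{C_i}$.*

*Then (i)$\Rightarrow$(ii)$\Rightarrow$(iii). If $\dim Y=\infty$, and either $C$ is bounded or $C_1,C_2$ are cones, the three statements are equivalent.*

*Proof.* Assume (i), and let $\ell$ be a common Lipschitz constant. For $(x_i,y_i)\in\operatorname{gr}G_i$ and $u\in C$,
$$\Lambda_r(G_1+G_2)(x_1)\le y_1+y_2+\big((r+2\ell)\|u-x_1\|+\ell\|x_1-x_2\|\big)e.$$
Thus (3.7) holds with $c=(r+2\ell)\kappa+\ell$. Proposition 3.1(i) and Theorem 3.3(i) give (ii). Statement (iii) is a special case of (ii).

Assume (iii) and the additional hypotheses. If $C$ is bounded, use Proposition 3.1(ii) with $r=1$. For cones, use Theorem 3.3(ii) with $\bar x=0$, $\varepsilon=0$ and $p=\|\cdot\|$. By Example 2.1, in both cases there is $\kappa$ such that $d(x_1,C)e\le\kappa\|x_1-x_2\|e$ outside a finite subset of $\Omega$. Since $\Omega$ is infinite, (i) follows. □

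**Remark 3.1.** Statement (i) is the linear regularity of the pair $C_1,C_2$. For $Y=\mathbb R$, the implication (iii)$\Rightarrow$(i) fails even for closed convex cones in $\mathbb R^4$ [12].

The first two examples lie outside the scope of Corollary 3.1.

**Example 3.1.** Let $X$ be the space of symmetric $n\times n$ matrices with the Frobenius norm, and let $1\le k<n$. Let $C_1$ be the positive semidefinite cone, and $C_2$ the subspace of matrices vanishing outside the leading $k\times k$ block. The orthogonal projection onto $C_2$ maps $C_1$ into $C_1\cap C_2$, so Corollary 3.2(i) holds with $\kappa=1$. Hence $(S_\varepsilon)$ and (1.1) hold for all $K$-convex, $K$-Lipschitz mappings with these domains.

The cone $C_2-C_1$ contains $-I$ but not $I$, whereas each assumption of Corollary 3.1 would force it to be a subspace.

**Example 3.2.** Let $X=\mathbb R$, $G_2=R^v_{(-\infty,0]}$, and $G_1(x)=\{te:|t|\le\sqrt x\}$ with domain $[0,\infty)$. Take $\bar x=0$ and $\bar u=\bar v=0$. For $p=r|\cdot|$ and $q=c|\cdot|$, inequality (3.6) reduces to
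$$(\sqrt x-(c-r)x)e\le\varepsilon,\qquad\forall x\ge0,$$
that is, $c>r$ and $e\le4(c-r)\varepsilon$. So $(S_\varepsilon)$ holds exactly when $\varepsilon\in\operatorname{int}K$, and (1.1) holds for these $\varepsilon$.

Any other $\varepsilon\in K$ vanishes somewhere on $\Omega$, so $\partial^s_{\varepsilon_1}G_1(0,0)=\emptyset$ for all $\varepsilon_1\in[0,\varepsilon]$. Formula (1.1) then fails, because its left side is $L(\mathbb R,Y)$.

The next example shows that the exceptional atoms are needed, and that (1.1) cannot be tested by scalarization.

**Example 3.3.** For $\xi\in\mathbb R^3$ with $\xi_3\ge0$, put
$$\psi(\xi):=\max\Big\{0,\ \sup_{0<\theta\le1}\big(2\theta\xi_1-\theta^2\xi_2-\xi_3/\theta\big)\Big\}.$$
Let $G_1(\xi)=\{\psi(\xi)e\}$ with domain $\{\xi_3\ge0\}$, and let $G_2=R^v_{\{\xi_3=0\}}$. We work at the origin, where positive homogeneity makes the subdifferentials independent of $\varepsilon$. Considering separately $\theta\le2t$ and $\theta>2t$, we find
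$$\psi(t,1,2t^3)=0,\qquad 0<t\le1.\tag{3.8}$$

Let $Y=\mathbb R$. The function $\psi(\cdot,\cdot,0)$ is the support function of the compact arc $\Gamma=\{(2t,-t^2):0\le t\le1\}$, so the left side of (1.1) is $(\operatorname{co}\Gamma)\times\mathbb R$. The convex set $\partial^s_0G_1(0,0)$ contains $0$ and all the points $(2t,-t^2,-1/t)$ with $0<t\le1$. Also $\partial^s_0G_2(0,0)=\{(0,0)\}\times\mathbb R$. Hence (1.1) holds.

However, by (3.8), $(2t,-t^2,\gamma)\in\partial^s_0G_1(0,0)$ forces $\gamma\le-1/(2t)$. The bounded family $(2t,-t^2,0)$ thus has no bounded family of decompositions, and $(S_\varepsilon)$ fails by Theorem 3.3(i).

Now let $\dim Y=\infty$. Every scalarization by a nonzero positive functional is a positive multiple of the scalar pair, and so satisfies (1.1). Choose pairwise disjoint nonempty clopen sets $V_n$, $n\geq1$. By $(\Omega_2)$, there is $\tau\in[0,e]$ equal to $1/n$ on $V_n$. The operator $T\xi=2\xi_1\tau-\xi_2\tau^2$ belongs to the left side of (1.1). A decomposition would have $T_1\xi=T\xi+\xi_3k$ for some $k\in Y$, and (3.8) would give $k\le-n/2$ on $V_n$ for every $n$. Since $k$ is bounded, (1.1) fails for every $\varepsilon\in K$.

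Metrizability cannot be omitted from Theorem 3.3(ii).

**Example 3.4.** Let $Y=L^\infty[0,1]$ and let $I$ be uncountable. Let $E=\ell^2(I)$, with unit vectors $\delta_i$. Let $E_c$ be the same vector space with the seminorms $z\mapsto\|z1_J\|$, for countable $J\subseteq I$. On $X=E\times E_c$, put $G_1(h,z)=\{\|h+z\|e\}$ and $G_2=R^v_{E\times\{0\}}$. We work at the origin with $\varepsilon=0$.

An element of the left side of (1.1) has the form $T(h,z)=T'h+T''z$, with $\|T'\|\le1$ and $T''\in L(E_c,Y)$. For finite $J$, testing on a countable dense subset of the unit ball of $\ell^2(J)$ gives $\sum_{i\in J}(T'\delta_i)^2\le1$ almost everywhere. By integration, only countably many $T'\delta_i$ are nonzero. Hence $T'\in L(E_c,Y)$, and the decomposition
$$T(h,z)=T'(h+z)+(T''-T')z$$
proves (1.1).

This decomposition is unique, since $T_2$ must vanish on $\{z=0\}$ and $T_1$ on $\{h+z=0\}$. The operators $T(h,z)=h_ie$, $i\in I$, are all dominated by $p(h,z)=\|h\|$. No continuous seminorm on $X$ dominates all their second summands $-z_ie$. So $(S_0)$ fails.

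Finally, we show that $(H_0)$ is forced. The part concerning order completeness is in the spirit of the Bonnice–Silverman–To theorem [18].

**Proposition 3.3.** *Let $Y\ne\{0\}$ be a Banach space ordered by a closed convex pointed cone $K$, and let $X=Y\times\mathbb R$ have the sum norm. Suppose that (1.1) holds at the origin, with $\varepsilon=0$, for the indicator mappings of any two convex cones in $X$ satisfying Corollary 3.2(i). Then $(H_0)$ holds.*

*Proof.* Take $C_2=Y\times\{0\}$. Let $C_1$ be a convex cone such that Corollary 3.2(i) holds and $C_1\cap C_2\subseteq K\times\{0\}$. Then $T(y,t)=-y$ has a decomposition $T_1+T_2$. Since $K$ is pointed, $T_2$ vanishes on $C_2$. So $T_1(y,t)=-y-tk$ for some $k\in Y$, and
$$y+tk\in K,\qquad\forall(y,t)\in C_1.\tag{3.9}$$

First take $C_1=\{(y,t):\|y\|\le t\}$. Then $C_1\cap C_2=\{0\}$ and $\kappa=2$ works. By (3.9), $K$ has an interior point $e$.

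Next let $B\subseteq Y$ be nonempty and majorized, and let $B'$ be the set of its upper bounds. Let $C_1$ be the convex cone generated by $K\times\{0\}$, $(-B)\times\{1\}$ and $B'\times\{-1\}$. Since $\operatorname{co}B'-\operatorname{co}B\subseteq K$, we have $C_1\cap C_2=K\times\{0\}$. Fix $b\in B$ and $b'\in B'$, and put $z_0=(e+b'-b,0)$. The identity
$$z_0+(y,t)=(e+y+tb,0)+(1+t)(-b,1)+(b',-1)$$
shows that $C_1$ contains a closed ball of some radius $\rho>0$ about $z_0$.

For $x_i\in C_i$ and $\lambda=\|x_1-x_2\|/\rho$, we get
$$x_2+\lambda z_0=x_1+(\lambda z_0+x_2-x_1)\in C_1\cap C_2.$$
Thus $\kappa=1+\|z_0\|/\rho$ works. Now (3.9) says that $k$ majorizes $B$ and minorizes $B'$, that is, $k=\sup B$.

Hence $Y$ is order complete. It is a lattice because finite sets are majorized by multiples of $e$. The order unit norm is therefore complete, and it is dominated by a multiple of the given norm. By the open mapping theorem the two norms are equivalent, so $K$ is normal. □

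### 3.2 Composition

Let $Q\subseteq Z$ be a convex cone. For $H:X\rightrightarrows Z$ and $G:Z\rightrightarrows Y$, put $(G\circ H)(x):=\bigcup_{z\in H(x)}G(z)$. The mapping $H$ is *$Q$-convex* if $\operatorname{gr}H+(\{0\}\times Q)$ is convex. The mapping $G$ is *$(Q,K)$-nondecreasing* if $G(z_2)\subseteq G(z_1)+K$ whenever $z_2-z_1\in Q$.

**Theorem 3.4.** *Let $F:X\rightrightarrows Y$ and $G:Z\rightrightarrows Y$ be $K$-convex, $H$ be $Q$-convex and $G$ be $(Q,K)$-nondecreasing. Let $\bar u\in F(\bar x)$, $\bar z\in H(\bar x)$, $\bar v\in G(\bar z)$, $\bar y:=\bar u+\bar v$ and $\varepsilon\in K$. Consider the following condition.*

$(C_\varepsilon)$ *For every $p\in\mathcal P(X)$ there is $q\in\mathcal P(Z)$ such that*
$$D_{\varepsilon,p}(F+G\circ H)(\bar x,\bar y)(x-\bar x)\le u+v-\bar y+\varepsilon+q(z'-z)e$$
*whenever $u\in F(x)$, $z\in H(x)$ and $v\in G(z')$.*

*(i) Condition $(C_\varepsilon)$ implies (1.2). For the operators $T$ with $|T|\le p$, one can choose $A$ with $|A|\le q$.*

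*(ii) If $Z$ is metrizable, (1.2) implies $(C_\varepsilon)$ up to finitely many atoms. If in addition $Y$ is atomless, (1.2) holds if and only if $(C_\varepsilon)$ holds.*

*(iii) Let $Z$ be metrizable and the left side of (1.2) be nonempty. Then (1.2) holds if and only if $(C_\varepsilon)$ holds up to finitely many atoms and, for each atom $\omega$, the scalar formula (1.2) holds for $F^\omega,G^\omega,H$, with $\bar u,\bar v,\varepsilon$ evaluated at $\omega$.*

*Proof.* Take $W=Z$ and
$$\Phi(x,w):=F(x)+\bigcup_{z\in H(x)}G(z+w).$$
To check $K$-convexity, let $z_i\in H(x_i)$ and $v_i\in G(z_i+w_i)$ for $i=1,2$, and let $(x,w,z,v)$ be a convex combination of the two quadruples. There is $z''\in H(x)$ with $z-z''\in Q$. Then
$$v\in G(z+w)+K\subseteq G(z''+w)+K.$$
So the second summand of $\Phi$ is $K$-convex, and hence so is $\Phi$. Moreover $\Phi_0=F+G\circ H$, and $(EB_\varepsilon)$ is $(C_\varepsilon)$.

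An operator $A$ is an $\varepsilon$-multiplier of $T$ if and only if
$$\big[T(x-\bar x)-(u+Az-\bar u-A\bar z)\big]+\big[A(z'-\bar z)-(v-\bar v)\big]\le\varepsilon$$
whenever $u\in F(x)$, $z\in H(x)$ and $v\in G(z')$. By Lemma 3.4, this means that
$$T\in\partial^s_{\varepsilon_1}(F+A\circ H)(\bar x,\bar u+A\bar z),\qquad A\in\partial^s_{\varepsilon_2}G(\bar z,\bar v)\tag{3.10}$$
for some $\varepsilon_1,\varepsilon_2\in K$ with sum $\varepsilon$. Therefore (1.2) is $(M_\varepsilon)$, and Theorem 3.2 applies. □

In particular we recover [1, Theorem 3.4].

**Corollary 3.3.** *In the setting of Theorem 3.4, suppose that $G$ is connected at a point $b\in H(a)$, where $a\in\operatorname{dom}F$. Then $(C_\varepsilon)$, and hence (1.2), holds for all $\varepsilon\in K$.*

*Proof.* Let $u_0\in F(a)$, and let $g$ be a local selection of $G$ which is continuous at $b$. For $w$ near $0$, we have $(a,w,u_0+g(b+w))\in\operatorname{gr}\Phi$, with bounded last coordinate. Apply Proposition 3.2. □

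## 4 Application to vector set optimization problem

Let $X$ and $Z$ be normed, $Q\subseteq Z$ be a convex cone, $H:X\rightrightarrows Z$ be $Q$-convex and $C\subseteq\operatorname{dom}H$ be convex. For a $K$-convex mapping $F$ with $C\subseteq\operatorname{dom}F$, consider

$$(\mathrm R)\qquad\begin{cases}\text{Minimize }F(x),\\ H(x)\cap-Q\ne\emptyset,\\ x\in C.\end{cases}$$

Let $S$ be the feasible set, and fix $\bar x\in S$ and $\bar z\in H(\bar x)\cap-Q$. For $\bar y\in F(\bar x)$, the pair $(\bar x,\bar y)$ is a *strong $\varepsilon$-minimizer* if $\bar y\le y+\varepsilon$ for all $x\in S$ and $y\in F(x)$. The multiplier rule is the following statement.

$(L_\varepsilon)$ There are $A\in L(Z,Y)$ with $A(Q)\subseteq K$, and $\varepsilon_1,\varepsilon_2\in K$ with sum $\varepsilon$, such that

(a) $A\bar z\in[-\varepsilon_2,0]$;

(b) $0\in\partial^s_{\varepsilon_1}(F+A\circ H+R^v_C)(\bar x,\bar y+A\bar z)$.

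In [1, Theorem 4.2], this rule is obtained under a Slater condition. For Lipschitz objectives we use instead the error bound
$$d(x,S)\le\kappa\,d(0,H(x)+Q),\qquad\forall x\in C,\tag{4.1}$$
which does not require $Q$ to have interior points.

**Theorem 4.1.** *Assume (4.1), and let $F$ be $K$-Lipschitz with constant $\ell$. Then $(\bar x,\bar y)$ is a strong $\varepsilon$-minimizer of $(\mathrm R)$ if and only if $(L_\varepsilon)$ holds. In this case one can take $\|A\|\le\kappa\ell$.*

*Proof.* The mapping $R^v_{-Q}$ is $K$-convex and $(Q,K)$-nondecreasing. Let $\Phi$ be the mapping in the proof of Theorem 3.4 for the triple $F+R^v_C$, $R^v_{-Q}$, $H$. Then
$$\operatorname{gr}\Phi=\{(x,w,y):x\in C,\ -w\in H(x)+Q,\ y\in F(x)\}.$$

The inclusion $A\in\partial^s_{\varepsilon_2}R^v_{-Q}(\bar z,0)$ means that $-Az-A\bar z\le\varepsilon_2$ for all $z\in Q$. As $Q$ is a cone and $K$ is closed, it is equivalent to $A(Q)\subseteq K$ together with (a). By (3.10), an operator $A$ therefore satisfies $(L_\varepsilon)$ if and only if it is an $\varepsilon$-multiplier of $T=0$. If such an $A$ exists, taking $w=0$ shows that $(\bar x,\bar y)$ is a strong $\varepsilon$-minimizer.

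Conversely, let $(\bar x,\bar y)$ be a strong $\varepsilon$-minimizer and $(x,w,y)\in\operatorname{gr}\Phi$. For each $u\in S$ there is $v\in F(u)$ with $\bar y-\varepsilon\le v\le y+\ell\|x-u\|e$. Since $d(x,S)\le\kappa\|w\|$, we obtain
$$0\le y-\bar y+\varepsilon+\kappa\ell\|w\|e.$$
Lemma 3.2 gives an $\varepsilon$-multiplier of $0$ with norm at most $\kappa\ell$. □

For infinite-dimensional ranges and bounded feasible sets, the error bound is also necessary.

**Theorem 4.2.** *Let $\dim Y=\infty$ and let $S$ be bounded. The following are equivalent.*

*(i) The error bound (4.1) holds for some $\kappa\ge0$.*

*(ii) For every $K$-convex, $K$-Lipschitz $F$ with $C\subseteq\operatorname{dom}F$ and every $\varepsilon\in K$, each strong $\varepsilon$-minimizer of the form $(\bar x,\bar y)$ satisfies $(L_\varepsilon)$.*

*(iii) The assertion in (ii) holds for all $F\in L(X,Y)$.*

*Proof.* Theorem 4.1 gives (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii) is clear.

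Assume (iii). Let $\Phi$ be the mapping of the preceding proof for $F=0$, so that $\Phi_0=R^v_S$. Let $\varepsilon\in K$ and $T\in\partial^s_\varepsilon R^v_S(\bar x,0)$. Then $(\bar x,-T\bar x)$ is a strong $\varepsilon$-minimizer for the objective $-T$. By (iii) and the description of $(L_\varepsilon)$ in the preceding proof, there is $A\in L(Z,Y)$ with
$$Aw\le-T(x-\bar x)+\varepsilon\qquad\text{whenever }x\in C,\ -w\in H(x)+Q.$$
Thus $A$ is an $\varepsilon$-multiplier of $T$ for $\Phi$, and $(M_\varepsilon)$ holds for every $\varepsilon\in K$.

By Proposition 3.1(ii) and Example 2.1, there are $\kappa\ge0$ and a finite set $N\subseteq\Omega$ such that $d(x,S)e\le\kappa\|w\|e$ on $\Omega\setminus N$ for all such $(x,w)$. Since $\Omega$ is infinite, we may evaluate at a point outside $N$. Taking the infimum over $w$ gives (4.1). □

**Tab. 1: Notation**

| Symbol | Meaning |
|---|---|
| $Y=C(\Omega)$, $K$, $e$ | Range space, its positive cone and its unit |
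| $\mathcal P(X)$ | Continuous seminorms on $X$ |
| $\partial^s_\varepsilon G$, $\partial^s_{\varepsilon,p}G$ | Approximate strong subdifferential, and its part dominated by $p$ |
| $D_{\varepsilon,p}G$ | Regularized $\varepsilon$-directional derivative |
| $\Lambda_rG$ | Pasch–Hausdorff envelope |
| $G^\omega$ | Evaluation of $G$ at $\omega\in\Omega$ |
| $R^v_C$ | Indicator mapping of $C$ |
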